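\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\defi}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\DFw}{\nabla F(\bw)}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{One Tail Is Enough: A Short Proof of the EE-Grad Guarantee for Mini-Batch SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Donmez, Raginsky and Singer, which says that their EE-Grad algorithm estimates a gradient nearly as accurately as the best mini-batch oracle does. The original proof applies the Hanson--Wright inequality to both tails of an empirical variance. We show that an elementary one-sided comparison with a chi-square variable is enough. It gives an exponential upper tail, which is needed only for the optimal oracle, and a variance bound, which handles all other oracles through Chebyshev's inequality. The theorem follows with its original constants, for every admissible value of the universal constant in the algorithm, and without assuming that the coordinates of the noise are independent.
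\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a differentiable function $F:\mathbb{R}^d\to\mathbb{R}$ by following noisy estimates of $\nabla F$, and its progress depends on the variance of these estimates. A fixed budget can buy either a few accurate gradients or many crude ones, so the best mini-batch size depends on the price of accuracy. For the case where this price is unknown, Donmez, Raginsky and Singer \cite{DRS} introduced EE-Grad, which chooses among mini-batch sizes by a confidence-bound rule of the kind used for multi-armed bandits \cite{ACF,BC}. Their main theorem states that, after $T$ queries, its mean squared error exceeds that of the best mini-batch size by an explicit term of order $(\ln T)/T^2$.

The proof in \cite{DRS}, the only one we know of, writes the empirical variance as a quadratic form in a block matrix and computes two norms of that matrix. It then invokes the Hanson--Wright inequality \cite{HW,RV}, and uses both tails in a three-event bandit argument taken from \cite{BC}. Recent two-sided bounds for sample variances \cite{WZL} rest on the same inequality. Even its elementary proof \cite{Z} needs separate estimates for the diagonal and off-diagonal parts of the form. Moreover, the inequality concerns independent entries, whereas the model of \cite{DRS} only makes the coordinates of the noise uncorrelated.

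In this paper, we dispense with the Hanson--Wright inequality and with any exponential bound on the lower tail. A one-line Gaussian integral bounds the exponential moments of the empirical variance by those of a chi-square variable, which controls the upper tail. Since the two variables have the same mean, the same inequality also compares their variances. By Chebyshev's inequality, a suboptimal oracle with $s+1$ samples is then badly underestimated with probability $O(1/s)$. These probabilities sum to $O(\ln T)$, and the sum fits within the constant claimed in \cite{DRS}.

The individual tools are known, and we prove the forms that we use. The Gaussian integral is the one used by Hsu, Kakade and Zhang \cite{HKZ}. The identity between excess error and bandit regret is due, for scalar estimates, to Neufeld, Gy\"orgy, Schuurmans and Szepesv\'ari \cite[Theorem~1]{NGSS}, and is also the first step in \cite{DRS}. We count queries as Garivier and Capp\'e do \cite[Section~6]{GC}, with the usual union bound \cite{ACF,BC} for the optimal oracle. Our contribution is the observation that the one-sided comparison alone yields the full theorem.

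\section{Cost-Fidelity Model and Mini-Batch Oracles}

We recall the model of \cite{DRS}. The current iterate $\bw\in\mathbb{R}^d$ is fixed throughout, and all probabilities and expectations are conditional on it. We write $[N]\defi\{1,\ldots,N\}$, and $\|\cdot\|$ is the Euclidean norm.

A stochastic gradient of {\it fidelity} $\theta>0$ equals $\DFw+\bU$. The noise $\bU$ has mean zero and covariance $\bM/\theta$, where $\bM=\bM(\bw)$ is diagonal and positive definite, and its coordinates satisfy
\[
\E e^{\lambda U_j}\le e^{\lambda^2M_{jj}/(2\theta)},\qquad \lambda\in\mathbb{R},\ j\in[d].
\]
For each feasible mini-batch size $n\in[N]$, a query to oracle $n$ returns the average $\bG(n)$ of $n$ independent stochastic gradients of fidelity $\theta_n\defi C^{-1}((B-D(n))/n)$. Here $B$ is the budget per query, $C$ is the unknown cost of fidelity, and $D$ is the cost of averaging. The costs enter the analysis only through $\sigma_n^2\defi1/(n\theta_n)$. Indeed, by independence, $\bG(n)$ has mean $\DFw$ and covariance $\sigma_n^2\bM$, and
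\begin{equation}\label{eq:subg}
\E e^{\lambda(\bG(n)-\DFw)_j}\le e^{\lambda^2\sigma_n^2M_{jj}/2},\qquad \lambda\in\mathbb{R},\ j\in[d].
\end{equation}

Let $n_*$ minimize $\sigma_n^2$, and put
\[
\sigma_*^2\defi\sigma_{n_*}^2,\qquad \Delta_n\defi\sigma_n^2-\sigma_*^2,\qquad S\defi\Tr\bM,\qquad \mu_n\defi\sigma_n^2S,\qquad \mu_*\defi\sigma_*^2S.
\]
Thus $\mu_n$ is the mean squared error of one query to oracle $n$. The algorithm is given constants $\beta\ge\max_n\sigma_n^2$ and $P\ge S$. We abbreviate $b\defi\beta P$, so that $0<\mu_n\le b$ for all $n$.

\section{The EE-Grad Algorithm}

Every query uses fresh randomness. Formally, the $i$th query to oracle $n$ returns a copy $\bG_i(n)$ of $\bG(n)$, and the vectors $\bG_i(n)$, for $i\ge1$ and $n\in[N]$, are independent. For $s\ge1$, the sample covariance matrix of the first $s+1$ outputs of oracle $n$ has trace
\[
V_{n,s}\defi\frac1s\sum_{i=1}^{s+1}\Big\|\bG_i(n)-\frac1{s+1}\sum_{k=1}^{s+1}\bG_k(n)\Big\|^2 .
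\]
Given $\alpha>2$ and a universal constant $c>0$, define
\[
f(x)\defi b\sqrt{\frac{xd}{c}}\max\Big(1,\sqrt{\frac{x}{cd}}\Big),
\qquad
\phi(\eps)\defi\frac{c\eps}{b}\min\Big(1,\frac{\eps}{db}\Big).
\]
These increasing functions on $[0,\infty)$ are inverses of each other, because $\phi$ is the minimum of $c\eps/b$ and $c\eps^2/(db^2)$, and $f$ is the maximum of their inverses.

EE-Grad runs for $T\ge2$ rounds. Let $n_t$ be the oracle queried in round $t$, let $\bG_t$ be its answer, and let $\gamma_t(n)$ count the queries to oracle $n$ in the first $t$ rounds. The first $2N$ rounds visit each oracle twice. Afterwards,
\begin{equation}\label{eq:rule}
n_t\in\argmin_{n\in[N]}\Big[V_{n,s_n}-f\Big(\frac{\alpha\ln t}{s_n}\Big)\Big],
\qquad\text{where } s_n=\gamma_{t-1}(n)-1,
\end{equation}
and ties are broken without looking at future outputs. The algorithm returns $\bG\defi T^{-1}\sum_{t=1}^T\bG_t$. It is compared with the average $\bG^*$ of $T$ queries to oracle $n_*$.

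We allow any $c$ with
\begin{equation}\label{eq:c}
0<c\le c_0\defi\frac{1-\ln2}{2}=0.153\ldots<\frac16 .
\end{equation}
This range contains every value admissible in \cite{DRS}, where $c$ is the unspecified constant of the Hanson--Wright inequality. To see this, apply that inequality, as stated in \cite[Lemma~2]{DRS}, to a standard Gaussian vector in $\mathbb{R}^m$ and the identity matrix. It gives $\Pr(\chi_m^2>2m)\le e^{-cm}$ for all $m>1$, while $m^{-1}\ln\Pr(\chi_m^2>2m)\to-c_0$ by Cram\'er's theorem. This remark only matches our statement with theirs, and the proof does not use it.

\section{EE-Grad Performance Guarantee}

In this section, we prove Theorem~1 of \cite{DRS}.

\begin{theorem}\label{thm:main}
For every $\alpha>2$ and every $c$ as in \eqref{eq:c}, the output of EE-Grad obeys
\[
\E\|\bG-\DFw\|^2\le\Big(\frac{\sigma_*^2}{T}+\frac{\ln T}{T^2}\,\mathrm{C}_1+\frac{1}{T^2}\,\mathrm{C}_2\Big)S,
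\]
where
\[
\mathrm{C}_1\defi\sum_{n:\Delta_n>0}\frac{\alpha\Delta_n}{\phi(\Delta_nS/2)},
\qquad
\mathrm{C}_2\defi\frac{2(\alpha-1)}{\alpha-2}\sum_{n=1}^N\Delta_n .
\]
For the optimal oracle, $\E\|\bG^*-\DFw\|^2=\sigma_*^2S/T$.
\end{theorem}

\begin{proof}
We first express the error through the expected numbers of queries, and then bound these numbers using the two lemmas proved in the appendices.

Given the earlier rounds and the choice $n_t$, the vector $\bG_t-\DFw$ has mean zero and mean squared norm $\sigma_{n_t}^2S$. The errors of different rounds are therefore orthogonal in $L^2$, and
\begin{equation}\label{eq:identity}
\E\|\bG-\DFw\|^2=\frac{S}{T^2}\sum_{t=1}^T\E\sigma_{n_t}^2
=\Big(\frac{\sigma_*^2}{T}+\frac1{T^2}\sum_{n=1}^N\Delta_n\E\gamma_T(n)\Big)S .
\end{equation}
The same computation with $n_t=n_*$ in every round gives the claim about $\bG^*$.

Lemma~\ref{lem:chi} bounds the upper tail and the variance of $V_{n,s}$. From these, Lemma~\ref{lem:count} deduces that, whenever $\Delta_n>0$,
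\begin{equation}\label{eq:count}
\E\gamma_T(n)\le\frac{\alpha\ln T}{\phi(\Delta_nS/2)}+2+\frac1{\alpha-2}.
\end{equation}
Since $2+1/(\alpha-2)<2(\alpha-1)/(\alpha-2)$, inserting \eqref{eq:count} into \eqref{eq:identity} proves the theorem.
\end{proof}

\section{Discussion}

The proof exploits an asymmetry between two kinds of mistakes. An overestimate of the variance of the optimal oracle can stop that oracle from being queried, so it can persist for many rounds, and we guard against it with an exponential bound. An underestimate for a suboptimal oracle is recomputed as soon as it causes one query, so a probability of order $1/s$ is affordable.

The argument also gives slightly more than the theorem. It never uses the off-diagonal entries of $\bM$, so the coordinates of the noise may even be correlated. In addition, the factor $d$ in $f$ and $\phi$ is used only through $d\ge1$. The theorem therefore remains true if $d$ is replaced by $1$ in both functions. This gives a variant of EE-Grad whose constant $\mathrm{C}_1$ is smaller by a factor of $d$.

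\appendix
\numberwithin{equation}{section}

\section{Chi-Square Comparison for the Empirical Variance}

\begin{lemma}\label{lem:chi}
For all $n\in[N]$, $s\ge1$ and $\eps>0$,
\[
\E V_{n,s}=\mu_n,\qquad
\Var V_{n,s}\le\frac{2b^2}{s},\qquad
\Pr(V_{n,s}>\mu_n+\eps)\le e^{-s\phi(\eps)} .
\]
\end{lemma}

\begin{proof}
For $j\in[d]$, let $\xi_j\in\mathbb{R}^{s+1}$ have the entries $(\bG_i(n)-\DFw)_j/(\sigma_n\sqrt{M_{jj}})$, $i\in[s+1]$. These entries are independent, with mean zero and variance one. By \eqref{eq:subg}, $\E e^{\langle a,\xi_j\rangle}\le e^{\|a\|^2/2}$ for all $a\in\mathbb{R}^{s+1}$. Let $\Pi$ be the orthogonal projection, of rank $s$, that subtracts from a vector the average of its entries. Then
\[
Y\defi\frac{sV_{n,s}}{\mu_n}=\sum_{j=1}^d\frac{M_{jj}}{S}\,\|\Pi\xi_j\|^2
\]
is a convex combination of variables with mean $\Tr\Pi=s$. Hence $\E Y=s$, which is the first claim.

Let $z\in\mathbb{R}^{s+1}$ be an independent standard Gaussian vector, and let $0<\lambda<1/2$. As in \cite{HKZ}, we integrate over $z$ and $\xi_j$ in the two possible orders:
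\[
\E e^{\lambda\|\Pi\xi_j\|^2}
=\E e^{\sqrt{2\lambda}\,\langle z,\Pi\xi_j\rangle}
\le\E e^{\lambda\|\Pi z\|^2}
=(1-2\lambda)^{-s/2}.
\]
By convexity of the exponential, whatever the dependence among $\xi_1,\ldots,\xi_d$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda Y}\le(1-2\lambda)^{-s/2}.
\end{equation}

Since $Y\ge0$, inequality \eqref{eq:mgf} implies
\[
1+\lambda s+\tfrac12\lambda^2\E Y^2\le(1-2\lambda)^{-s/2}=1+\lambda s+\tfrac12\lambda^2(s^2+2s)+O(\lambda^3).
\]
Letting $\lambda\downarrow0$ gives $\Var Y\le2s$. Thus $\Var V_{n,s}\le2\mu_n^2/s\le2b^2/s$, which is the second claim.

Finally, put $u=\eps/\mu_n$. Markov's inequality and \eqref{eq:mgf}, with $2\lambda=u/(1+u)$, give
\[
\Pr(V_{n,s}>\mu_n+\eps)=\Pr\big(Y>s(1+u)\big)\le e^{-s(u-\ln(1+u))/2}.
\]
The third claim follows from
\[
u-\ln(1+u)=\int_0^1\frac{u^2r}{1+ur}\,\mathrm{d}r
\ge\frac{u^2}{\max(1,u)}\int_0^1\frac{r}{1+r}\,\mathrm{d}r
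=2c_0\min(u,u^2)\ge2\phi(\eps),
\]
where the last step uses $c_0\ge c$, $u\ge\eps/b$ and $d\ge1$.
\end{proof}

\section{Bound on the Number of Suboptimal Queries}

\begin{lemma}\label{lem:count}
Every oracle $n$ with $\Delta_n>0$ satisfies
\[
\E\gamma_T(n)\le L+2+\frac1{\alpha-2},\qquad\text{where } L\defi\frac{\alpha\ln T}{\phi(\Delta_nS/2)} .
\]
\end{lemma}

\begin{proof}
Call a round $t\ge2$ {\it bad} if $V_{n_*,s}>\mu_*+f((\alpha\ln t)/s)$ for some $s\in[t]$. Since $\phi=f^{-1}$, Lemma~\ref{lem:chi} and the union bound show that this has probability at most $t\cdot t^{-\alpha}$. The expected number of bad rounds is thus at most $\int_1^\infty t^{1-\alpha}\,\mathrm{d}t=1/(\alpha-2)$.

Suppose that a round $t$ with $2N<t\le T$ is not bad. Then the minimum in \eqref{eq:rule} is at most $\mu_*$. If $n_t=n$, it follows that the event
\[
A_s\defi\Big\{V_{n,s}\le\mu_*+f\Big(\frac{\alpha\ln T}{s}\Big)\Big\}
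\]
occurs for $s=\gamma_{t-1}(n)-1\in[T]$. Different queries to oracle $n$ have different values of $s$. Adding the two initial queries and the bad rounds, we obtain
\[
\E\gamma_T(n)\le2+\frac1{\alpha-2}+\sum_{s=1}^T\Pr(A_s).
\]

It remains to bound the sum by $L$. Let $g\defi\mu_n-\mu_*=\Delta_nS$, so that $0<g\le b$. On $[0,b]$ we have $\phi(\eps)=c\eps^2/(db^2)$. Together with $\alpha>2$, $c<1/6$ and $T\ge2$, this gives
\begin{equation}\label{eq:L}
L=\frac{4\alpha d}{c}\cdot\frac{b^2\ln T}{g^2}\ge\frac{48\,b^2\ln T}{g^2}
\qquad\text{and}\qquad
\frac{\alpha\ln T}{\phi(2g/3)}=\frac{9L}{16}>1 .
\end{equation}
For $s>9L/16$ we therefore have $s\ge2$ and $f((\alpha\ln T)/s)<2g/3$. For such $s$, Chebyshev's inequality and Lemma~\ref{lem:chi} yield
\[
\Pr(A_s)\le\Pr\Big(V_{n,s}\le\mu_n-\frac g3\Big)\le\frac{18\,b^2}{g^2s}.
\]
Bounding each remaining term by $1$, and using $\sum_{s=2}^T1/s\le\ln T$ and \eqref{eq:L}, we conclude that
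\[
\sum_{s=1}^T\Pr(A_s)\le\frac{9L}{16}+\frac{18\,b^2\ln T}{g^2}\le\frac{9L}{16}+\frac{3L}{8}<L .\qedhere
\]
\end{proof}

\end{document}
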